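# A short proof of the asymptotic normality of least squares in weak FARIMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Boubacar Maïnassara, Esstafa and Saussereau on the consistency and asymptotic normality of the least squares estimator (LSE) of a FARIMA model with uncorrelated but dependent errors. Cauchy's formula expresses the residuals as a mixture of AR(1) filters of the data, in which only the deterministic weights depend on the parameter. The uniform convergence of the criterion and of its Hessian, and the negligibility of the initial values in the score, then follow from the AR(1) case by dominated convergence. These steps need only second moments. The proof uses neither cumulants nor asymptotics of fractional coefficients, and it works under a weaker mixing rate. A short additional argument removes a restriction on the parameter space.

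**AMS subject classifications:** Primary 62M10; secondary 62F12.

**Keywords:** FARIMA models; weak white noise; least squares; asymptotic normality; Cauchy's formula; strong mixing.

## 1. Introduction

Fractionally integrated autoregressive moving-average (FARIMA) models, introduced in [GJ80] and [Hos81], are the standard parametric description of long memory. A centered stationary process $(X_t)_{t\in\mathbb Z}$ follows a FARIMA$(p,d_0,q)$ model when

$$a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t. \tag{1}$$

Here $L$ is the lag operator, $|d_0|<1/2$, $a(z)=1-\sum_{j=1}^pa_jz^j$ and $b(z)=1-\sum_{j=1}^qb_jz^j$. The linear innovations $\epsilon_t$ form a white noise:

**(A0):** The $\epsilon_t$ are centered and uncorrelated, with common variance $\sigma^2\in(0,\infty)$.

The model is called *strong* if the $\epsilon_t$ are independent and identically distributed, *semi-strong* if they are martingale differences, and *weak* if neither is assumed. The weak case matters because the linear innovations of a nonlinear process are usually not martingale differences.

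Let us recall the earlier work. Whittle's estimator was studied in [FT86] and [GS90] for strong models, and in [Sha10] for dependent errors. The LSE of weak ARMA models was studied in [FZ98]. With long memory the LSE raises a specific difficulty, pointed out by Robinson [Rob06]. Replacing the unobserved past by zeros changes the $t$-th residual by an amount of order $t^{-1/2}$, which is just too large for the Cauchy–Schwarz inequality to show that the score is asymptotically unaffected. Robinson overcomes this for independent errors by means of coefficient estimates from [Rob05]. See also [BT23] for independent errors, and [HR11] for semi-strong models started at time zero.

The weak FARIMA case is due to Boubacar Maïnassara, Esstafa and Saussereau [BES21, Theorems 1 and 2]. Their proof is the only one we know at this level of generality, and its method is taken up in [BBES22]. It starts from uniform asymptotics for the filter coefficients and their derivatives, and from $\ell^r$ bounds on truncated convolutions. The criterion is then handled by stochastic equicontinuity, the Hessian by third derivatives, and the score by comparison with an auxiliary parameter value and by the summability of fourth-order cumulants.

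We start instead from one formula for the residuals:

$$\tilde\epsilon_t(\theta)=\int_{-\pi}^{\pi}w_\theta(u)\sum_{j=0}^{t-1}z_u^{\,j}X_{t-j}\,du,\qquad z_u=e^{iu-c|u|}.$$

The weight $w_\theta$ is explicit and deterministic, and the inner sum is an AR(1) filter that does not involve $\theta$. This brings two simplifications. First, a single dominated convergence argument gives the uniform convergence of the criterion and of its derivatives (Lemma 4). Second, the effect of the initial values on AR(1) filters telescopes (Lemma 3), and a second dominated convergence argument settles Robinson's difficulty for an arbitrary white noise (Lemma 5). What remains is the central limit theorem for the score, for which one covariance bound suffices (Lemma 7).

The ingredients have a history. Obtaining long memory from AR(1) processes goes back to Granger [Gra80], and [CC98] gives a continuous-time version with a single driving noise. Moving Cauchy's contour beyond the unit circle is the basic device of singularity analysis [FO90]. Telescoping of sample second moments is familiar from [PS92]. The Taylor expansion and the truncation of lags in Lemma 7 follow [FZ98] and [BES21], and cutting a product at the largest gap between its indices is classical (see for instance [DL89]). What we believe to be new is the reduction of the least squares problem to AR(1) filters in Lemmas 3–5.

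Section 2 states the assumptions and results, Section 3 concludes, and Section 4 contains the proofs. We do not revisit the results of [BES21] on variance estimation and self-normalization. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_r$ is the norm of $\mathbb L^r$.

## 2. Least squares estimation

### 2.1. Notations and assumptions

**(A1):** The polynomials $a$ and $b$ are coprime and have no zero in the closed unit disk. Moreover $\deg a=p$ or $\deg b=q$.

For $\theta=(\theta_1,\dots,\theta_{p+q},d)$, put $a_\theta(z)=1-\sum_{j=1}^p\theta_jz^j$, $b_\theta(z)=1-\sum_{j=1}^q\theta_{p+j}z^j$ and

$$\gamma_\theta(z)=\frac{a_\theta(z)}{b_\theta(z)}(1-z)^d,$$

with the principal branch of the power. Let $\gamma_j(\theta)$, $j\ge0$, be the Taylor coefficients of $\gamma_\theta$ at $0$.

Given $\delta>0$, let $\Theta^*_\delta$ be the compact set of those $(\theta_1,\dots,\theta_{p+q})$ for which $a_\theta b_\theta$ has no zero in $\{|z|<1+\delta\}$. As in [BES21], the parameter space is

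$$\Theta_\delta=\Theta_\delta^*\times[d_1,d_2],\qquad [d_1,d_2]\subset(-1/2,1/2),\qquad d_1-d_0>-1/2,$$

and it contains the true value $\theta_0=(a_1,\dots,a_p,b_1,\dots,b_q,d_0)$.

The process $X$ is the causal solution of (1). Its moving-average expansion, which converges in $\mathbb L^2$, and its spectral density on $[-\pi,\pi]$ are (see [Hos81] or [BD91, §13.2])

$$X_t=\gamma_{\theta_0}^{-1}(L)\epsilon_t,\qquad f(\omega)=\frac{\sigma^2}{2\pi|\gamma_{\theta_0}(e^{i\omega})|^{2}}=O(|\omega|^{-2d_0}). \tag{2}$$

The stationary residuals, and the observable residuals obtained by replacing $X_t$ with $0$ for $t\le0$, are

$$\epsilon_t(\theta)=\sum_{j\ge0}\gamma_j(\theta)X_{t-j},\qquad \tilde\epsilon_t(\theta)=\sum_{j=0}^{t-1}\gamma_j(\theta)X_{t-j}. \tag{3}$$

We check in Subsection 4.1 that the series converges in $\mathbb L^2$ and has a version that is twice continuously differentiable in $\theta$. Set

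$$Q_n(\theta)=\frac1n\sum_{t=1}^n\tilde\epsilon_t^{\,2}(\theta),\qquad O_n(\theta)=\frac1n\sum_{t=1}^n\epsilon_t^2(\theta),\qquad Q(\theta)=\mathbb E\,\epsilon_0^2(\theta).$$

An LSE $\hat\theta_n$ is any measurable minimizer of $Q_n$ over $\Theta_\delta$. We use the following further assumptions.

**(A2):** The noise $(\epsilon_t)$ is a strictly stationary ergodic sequence.

**(A3):** The point $\theta_0$ is interior to $\Theta_\delta$.

Let $\alpha(h)$ be the strong mixing coefficient of the noise, that is, the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\epsilon_s,s\le0)$ and $B\in\sigma(\epsilon_s,s\ge h)$.

**(A4):** For some $\nu>0$, $\ \mathbb E|\epsilon_0|^{4+\nu}<\infty$ and $\sum_{h\ge1}(1+\log h)^2\alpha(h)^{\nu/(4+\nu)}<\infty$.

**Remark 1.** Assumption (A4) of [BES21] with $\tau=4$ requires the same series to converge with $(h+1)^2$ in place of $(1+\log h)^2$. It therefore implies ours.

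**Remark 2.** The degree condition in (A1) says that the orders $p$ and $q$ are not both overstated. It is tacit in [BES21] and cannot be omitted. If it fails, multiplying $a$ and $b$ by $1-xz$, with $x$ small, gives a segment of parameters with the same $\gamma_\theta$. Then $\theta_0$ is not identified and the matrix $J$ below is singular.

### 2.2. Asymptotic properties

**Theorem 1 (Consistency).** *Under (A0)–(A2), $\hat\theta_n\to\theta_0$ in probability.*

See Subsection 4.2 for the proof. Writing $\nabla$ and $\nabla^2$ for the gradient and Hessian in $\theta$, define

$$I=\lim_{n\to\infty}\operatorname{Var}\{\sqrt n\,\nabla O_n(\theta_0)\},\qquad J=\lim_{n\to\infty}\nabla^2O_n(\theta_0)\quad\text{a.s.}$$

**Theorem 2 (Asymptotic normality).** *Under (A0)–(A4), the limits $I$ and $J$ exist, $J$ is invertible, and*

$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N(0,J^{-1}IJ^{-1}).$$

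See Subsection 4.3 for the proof.

**Remark 3.** Assumption (A4) enters only through Lemma 7. Under (A0)–(A3) alone, the proof gives $\sqrt n(\hat\theta_n-\theta_0)=-J^{-1}\sqrt n\,\nabla O_n(\theta_0)+o_{\mathbb P}(1)$ whenever $\sqrt n\,\nabla O_n(\theta_0)$ is bounded in probability.

The condition $d_1-d_0>-1/2$ ties the parameter space to the unknown $d_0$. In Subsection 4.4 we show that it is unnecessary.

**Proposition 3.** *Theorems 1 and 2 remain true without the condition $d_1-d_0>-1/2$.*

## 3. Conclusion

For least squares estimation, a FARIMA filter can be treated as an integral of AR(1) filters. Its long memory affects only the integrability of certain powers of $|u|$ at the origin. The condition $d_1-d_0>-1/2$ gives the integrability needed for the criterion, and $|d_0|<1/2$ gives that needed for the score. Beyond ergodicity, the dependence of the noise matters only in the final central limit theorem.

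## 4. Proofs

The letter $K$ stands for positive constants that do not depend on $n,t,u,v,\theta$ or on summation indices. Integrals in $u$ and $v$ are over $[-\pi,\pi]\setminus\{0\}$. The symbol $\partial^k$ denotes any partial derivative in $\theta$ of order $k\in\{0,1,2\}$. When $k\ge1$, $\theta$ is restricted to the interior of $\Theta_\delta$.

### 4.1. Preliminary results

This subsection uses only (A0) and (A1). Fix $c>0$ with $e^{c\pi}<1+\delta$, and put

$$z_u=e^{iu-c|u|},\qquad w_\theta(u)=\frac{1+ic\operatorname{sgn}u}{2\pi}\,\gamma_\theta(1/z_u),\qquad y(u)=|u|^{-1/2-d_0}.$$

For $|u|\le\pi$ and $\rho\ge0$ we have

$$1-|z_u|\ge|u|/K,\qquad|1-z_u^{\pm1}|\le K|u|,\qquad|1-\rho e^{iu}|\ge|u|/\pi. \tag{4}$$

The last bound holds because the distance from $1$ to the ray of angle $u$ is $|\sin u|$ if $|u|\le\pi/2$, and $1$ otherwise.

**Lemma 1.** *Fix $\zeta>0$. For $\theta\in\Theta_\delta$ and $j\ge0$,*

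$$\gamma_j(\theta)=\int w_\theta(u)z_u^{\,j}\,du,\qquad|\partial^kw_\theta(u)|\le K|u|^{d-\zeta}. \tag{5}$$

*Proof.* The function $\gamma_\theta$ is holomorphic on the star-shaped domain $\{|z|<1+\delta\}\setminus[1,\infty)$. For $0<\rho<1$, the closed curve $u\mapsto\rho/z_u$ lies in this domain and winds once clockwise around $0$. Cauchy's formula gives

$$\rho^j\gamma_j(\theta)=\int\frac{1+ic\operatorname{sgn}u}{2\pi}\,\gamma_\theta(\rho/z_u)\,z_u^{\,j}\,du.$$

By compactness, $a_\theta/b_\theta$ and its first two derivatives in $\theta$ are bounded on $\Theta_\delta\times\{|z|\le e^{c\pi}\}$. By (4) the integrand is therefore at most $K|u|^{-1/2}$ in modulus, and we may let $\rho\uparrow1$.

For the second claim, (4) gives $|u|/\pi\le|1-1/z_u|\le K|u|$. Each derivative in $d$ contributes a factor $\log(1-1/z_u)$, of modulus at most $K(1+|\log|u||)$. ∎

**Lemma 2.** *For $t\in\mathbb Z$, $0\le m\le m'\le\infty$ with $m$ finite, and either choice of sign,*

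$$\Big\|\sum_{j=m}^{m'}z_u^{\,j}X_{t\pm j}\Big\|_2\le Ky(u).$$

*Proof.* Let $|\omega|\le\pi$ and $D=|e^{i\omega}-z_u|$. By (4), $|u|\le KD$ and $|\omega|/\pi\le|e^{i\omega}-1|\le D+K|u|\le KD$. Summing the geometric series, we see that the transfer function of the filter has squared modulus at most $K/(u^2+\omega^2)$. By (2), the squared norm is at most

$$K\int_{\mathbb R}\frac{|\omega|^{-2d_0}}{u^2+\omega^2}\,d\omega=Ky(u)^2\int_{\mathbb R}\frac{|x|^{-2d_0}}{1+x^2}\,dx.$$

The last integral is finite because $|d_0|<1/2$. ∎

Introduce the AR(1) filters

$$Y_t(u)=\sum_{j\ge0}z_u^{\,j}X_{t-j},\qquad\tilde Y_t(u)=\sum_{j=0}^{t-1}z_u^{\,j}X_{t-j}=Y_t(u)-z_u^{\,t}Y_0(u),$$

the second for $t\ge0$. Almost surely the power series $\sum_jz^jX_{t-j}$ converges on the open unit disk, so $Y_t$ is continuous at every $u\ne0$.

Take $0<\zeta<d_1-d_0+1/2$ and set $g(u)=|u|^{d_1-\zeta}$. Then

$$\sup_\theta|\partial^kw_\theta(u)|\le Kg(u),\qquad\int g(u)y(u)\,du<\infty. \tag{6}$$

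By Lemma 2, $\int g|Y_t|\,du$ is almost surely finite. Hence $\int w_\theta Y_t\,du$ is continuous on $\Theta_\delta$ and can be differentiated twice under the integral sign, with continuous derivatives. By (5), Minkowski's inequality and dominated convergence,

$$\Big\|\int\partial^kw_\theta\,Y_t\,du-\sum_{j<N}\partial^k\gamma_j(\theta)X_{t-j}\Big\|_2=\Big\|\int\partial^kw_\theta\,z_u^N\,Y_{t-N}\,du\Big\|_2\le K\int g\,y\,|z_u|^Ndu\xrightarrow[N\to\infty]{}0.$$

So the series in (3) converges, it can be differentiated term by term in $\mathbb L^2$, and

$$\epsilon_t(\theta)=\int w_\theta(u)Y_t(u)\,du,\qquad\tilde\epsilon_t(\theta)=\int w_\theta(u)\tilde Y_t(u)\,du. \tag{7}$$

In particular, $\partial^k\epsilon_t(\theta)$ lies in the closed span of the orthogonal family $(\epsilon_s)_{s\le t}$. By (2), its coordinate on $\epsilon_{t-l}$ involves only the terms $j\le l$ of the series, and equals the $l$-th Taylor coefficient of $\partial^k\gamma_\theta/\gamma_{\theta_0}$. That is,

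$$\partial^k\epsilon_t(\theta)=\frac{\partial^k\gamma_\theta}{\gamma_{\theta_0}}(L)\,\epsilon_t. \tag{8}$$

The constant term of this power series is $1$ if $k=0$ and $0$ otherwise.

Squaring (7) separates the parameter from the data:

$$Q_n(\theta)=\iint w_\theta(u)w_\theta(v)\,\tilde C_n(u,v)\,du\,dv,\qquad\tilde C_n(u,v)=\frac1n\sum_{t=1}^n\tilde Y_t(u)\tilde Y_t(v). \tag{9}$$

The same formula holds for $O_n$ with the kernel $C_n(u,v)=n^{-1}\sum_{t=1}^nY_t(u)Y_t(v)$, and for $Q$ with the kernel $C(u,v)=\mathbb E[Y_0(u)Y_0(v)]$. By (6) and Lemma 2, all three functions are continuous on $\Theta_\delta$ and of class $\mathcal C^2$ in its interior, and derivatives pass under the integrals.

**Lemma 3.** *For $0<|u|\le|v|\le\pi$, the symmetric kernels $C_n$ and $\tilde C_n$ satisfy*

$$\mathbb E|C_n|+\mathbb E|\tilde C_n|\le Ky(u)y(v),\qquad\mathbb E|C_n-\tilde C_n|\le\frac{Ky(u)^2}{n|v|}. \tag{10}$$

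*Proof.* The first bound follows from Lemma 2 and the Cauchy–Schwarz inequality.

For the second, let $\Delta_t=Y_t(u)Y_t(v)-\tilde Y_t(u)\tilde Y_t(v)$. For $t\ge1$ we have $z_uY_{t-1}(u)=Y_t(u)-X_t$, and likewise for $\tilde Y$. Therefore

$$\Delta_t-z_uz_v\Delta_{t-1}=X_t\{z_u^{\,t}Y_0(u)+z_v^{\,t}Y_0(v)\}.$$

Summing over $t$ gives

$$(1-z_uz_v)\sum_{t=1}^n\Delta_t=z_uz_v(\Delta_0-\Delta_n)+Y_0(u)\sum_{t=1}^nz_u^{\,t}X_t+Y_0(v)\sum_{t=1}^nz_v^{\,t}X_t.$$

Since $y(v)\le y(u)$, Lemma 2 bounds the $\mathbb L^1$ norm of the right side by $Ky(u)^2$. Finally, $|1-z_uz_v|\ge1-|z_v|\ge|v|/K$. ∎

We also record a consequence of (A1). For polynomials $A$ and $B$,

$$\deg A\le p,\quad\deg B\le q,\quad Ab=Ba\quad\Longrightarrow\quad(A,B)=A(0)\,(a,b). \tag{11}$$

Indeed, coprimality gives $(A,B)=(Pa,Pb)$ for some polynomial $P$, and the degree condition forces $P$ to be constant.

### 4.2. Proof of Theorem 1

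**Lemma 4.** *Under (A0)–(A2), $\ \mathbb E\sup_\theta|\partial^kQ_n(\theta)-\partial^kQ(\theta)|\to0$ for $k=0,1,2$.*

*Proof.* By (6) and (9), this expectation is at most

$$K\iint g(u)g(v)\,\mathbb E|\tilde C_n(u,v)-C(u,v)|\,du\,dv.$$

For fixed $u$ and $v$, the product $Y_t(u)Y_t(v)$ is integrable and is a fixed measurable function of $(\epsilon_t,\epsilon_{t-1},\dots)$. The ergodic theorem gives $C_n(u,v)\to C(u,v)$ in $\mathbb L^1$. By the second bound in (10), the integrand thus tends to $0$ pointwise. By the first, it is at most $Kg(u)y(u)g(v)y(v)$, which is integrable by (6). ∎

Let $\lambda_j(\theta)$ be the Taylor coefficients of $\gamma_\theta/\gamma_{\theta_0}$. By (8),

$$Q(\theta)=\sigma^2\Big(1+\sum_{j\ge1}\lambda_j^2(\theta)\Big)\ge\sigma^2=Q(\theta_0).$$

Equality means that $(1-z)^{d-d_0}=ab_\theta/(a_\theta b)$ on the unit disk. The right side has a finite nonzero limit at $z=1$, so $d=d_0$, and then (11) gives $\theta=\theta_0$.

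Thus $\theta_0$ is the unique minimizer of the continuous function $Q$ on the compact set $\Theta_\delta$. Since

$$0\le Q(\hat\theta_n)-Q(\theta_0)\le2\sup_\theta|Q_n(\theta)-Q(\theta)|,$$

Theorem 1 follows from Lemma 4. ∎

### 4.3. Proof of Theorem 2

By (A3), some ball centered at $\theta_0$ lies in the interior of $\Theta_\delta$. By Theorem 1, it contains $\hat\theta_n$ with probability tending to one. On that event $\nabla Q_n(\hat\theta_n)=0$, so

$$0=\sqrt n\,\nabla Q_n(\theta_0)+J_n\sqrt n(\hat\theta_n-\theta_0),\qquad J_n=\int_0^1\nabla^2Q_n\big(\theta_0+s(\hat\theta_n-\theta_0)\big)\,ds. \tag{12}$$

Lemma 4, Theorem 1 and the continuity of $\nabla^2Q$ give $J_n\to\nabla^2Q(\theta_0)$ in probability. The next three lemmas remove the initial values from the score, identify this limit, and give the limit law of the score.

**Lemma 5.** *Under (A0), (A1) and (A3), $\ \sqrt n\,\mathbb E\|\nabla Q_n(\theta_0)-\nabla O_n(\theta_0)\|\to0$.*

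*Proof.* Apply (5) at $\theta_0$, now with $0<\zeta<1/4-|d_0|/2$. By (9) and symmetry, the quantity in the statement is at most

$$K\iint_{|u|\le|v|}|uv|^{d_0-\zeta}\,\sqrt n\,\mathbb E|C_n(u,v)-\tilde C_n(u,v)|\,du\,dv.$$

The integrand tends to $0$ pointwise by the second bound in (10). Taking the geometric mean of the two bounds in (10), we see that it is at most

$$K|uv|^{d_0-\zeta}\,y(u)^{3/2}y(v)^{1/2}|v|^{-1/2}=K|u|^{-3/4-d_0/2-\zeta}\,|v|^{-3/4+d_0/2-\zeta}.$$

Both exponents exceed $-1$, so dominated convergence applies. ∎

By (8), $\epsilon_t(\theta_0)=\epsilon_t$ and $\nabla\epsilon_t(\theta_0)=\sum_{j\ge1}\Lambda_j\epsilon_{t-j}$, where

$$\Lambda(z)=\sum_{j\ge1}\Lambda_jz^j=\Big(\frac{-z}{a(z)},\dots,\frac{-z^p}{a(z)},\frac z{b(z)},\dots,\frac{z^q}{b(z)},\log(1-z)\Big)'. \tag{13}$$

The coefficients of $1/a$ and $1/b$ decay geometrically, and those of $\log(1-z)$ are $-1/j$. Hence $\|\Lambda_j\|\le K/j$.

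**Lemma 6.** *Under (A0)–(A3), $J$ exists, equals $\nabla^2Q(\theta_0)=2\sigma^2\sum_{j\ge1}\Lambda_j\Lambda_j'$, and is invertible.*

*Proof.* By the ergodic theorem, $\nabla^2O_n(\theta_0)$ converges almost surely to its mean, which is

$$\nabla^2Q(\theta_0)=2\,\mathbb E[\nabla\epsilon_0(\theta_0)\nabla\epsilon_0(\theta_0)']+2\,\mathbb E[\epsilon_0\nabla^2\epsilon_0(\theta_0)].$$

The last term vanishes by (8), which gives the formula for $J$.

Suppose that $x'Jx=0$. Then $x'\Lambda(z)=0$ on the unit disk. With $A(z)=\sum_{j=1}^px_jz^j$ and $B(z)=\sum_{j=1}^qx_{p+j}z^j$, this reads

$$-A/a+B/b+x_{p+q+1}\log(1-z)=0.$$

Letting $z\uparrow1$ gives $x_{p+q+1}=0$. As $A(0)=0$, (11) then gives $A=B=0$. Hence $x=0$. ∎

The last lemma relies on three classical results.

* **Davydov's inequality** [Dav68]. Let $U$ be $\sigma(\epsilon_s,s\le t)$-measurable and $V$ be $\sigma(\epsilon_s,s\ge t+h)$-measurable. If $r,r'>1$ and $1/r+1/r'<1$, then $|\operatorname{Cov}(U,V)|\le12\,\alpha(h)^{1-1/r-1/r'}\|U\|_r\|V\|_{r'}$.
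* **Ibragimov's theorem** [Ibr62]. Let $(Z_t)$ be real, centered and strictly stationary, with mixing coefficients $\alpha_Z$. Suppose that $\mathbb E|Z_0|^{2+\kappa}<\infty$ and $\sum_h\alpha_Z(h)^{\kappa/(2+\kappa)}<\infty$ for some $\kappa>0$. Then $n^{-1/2}\sum_{t=1}^nZ_t\Rightarrow\mathcal N(0,\sum_{h\in\mathbb Z}\mathbb EZ_0Z_h)$, where the limit may be degenerate. The Cramér–Wold device extends this to vectors.
* **Approximation** [Bil99, Theorem 3.2]. Suppose that $S_n^N\Rightarrow S^N$ as $n\to\infty$ for each $N$, and that $S^N\Rightarrow S$ and $\sup_n\mathbb E\|S_n-S_n^N\|^2\to0$ as $N\to\infty$. Then $S_n\Rightarrow S$.

**Lemma 7.** *Under (A0)–(A4), $I$ exists and $\sqrt n\,\nabla O_n(\theta_0)\Rightarrow\mathcal N(0,I)$.*

*Proof.* **Step 1: a covariance bound.** For $h\in\mathbb Z$ and $j,l\ge1$, put

$$\mu(h,j,l)=\mathbb E[\epsilon_0\epsilon_{-j}\epsilon_h\epsilon_{h-l}],\qquad m=\max(|h|,j,l).$$

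Arrange the four time indices in increasing order. They span a length at least $m$, so two consecutive ones differ by at least $m/3$. Cut the product there into two factors $U$ and $V$.

By (A0), $\mathbb EU\,\mathbb EV=0$ unless both factors have the form $\epsilon_s^2$, which happens only if $(h,l)=(0,j)$. In every other case $\mu(h,j,l)=\operatorname{Cov}(U,V)$. If $U$ has $e$ factors, we apply Davydov's inequality with $r=(4+\nu)/e$ and $r'=(4+\nu)/(4-e)$, and then Hölder's inequality, to get

$$|\mu(h,j,l)|\le K\alpha(\lceil m/3\rceil)^{\nu/(4+\nu)}.$$

Let $s_m=\sum_{j\le m}1/j\le1+\log m$. Distinguishing the cases $|h|=m$, $j=m$ and $l=m$, we find that the sum of $1/(jl)$ over the triples with a given $m$ is at most $2s_m^2+2(2m+1)s_m/m\le8s_m^2$. By (A4),

$$\sum_{h,j,l}\frac{|\mu(h,j,l)|}{jl}\le\sum_{j\ge1}\frac{\mathbb E\epsilon_0^4}{j^2}+K\sum_{m\ge1}(1+\log m)^2\alpha(\lceil m/3\rceil)^{\nu/(4+\nu)}<\infty. \tag{14}$$

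**Step 2: truncation of the lags.** We have $\sqrt n\,\nabla O_n(\theta_0)=S_n:=n^{-1/2}\sum_{t=1}^nH_t$, where $H_t=2\epsilon_t\nabla\epsilon_t(\theta_0)$. Define $S_n^N$ in the same way from

$$H_t^N=2\sum_{j=1}^N\Lambda_j\epsilon_t\epsilon_{t-j}.$$

These variables are centered, and $H_t^N\to H_t$ in $\mathbb L^1$ by the Cauchy–Schwarz inequality. Expand $\mathbb E\|S_n^{N'}-S_n^N\|^2$ and let $N'\to\infty$. Fatou's lemma and (14) give

$$\sup_n\mathbb E\|S_n-S_n^N\|^2\le K\sum_{h\in\mathbb Z}\sum_{j,l>N}\frac{|\mu(h,j,l)|}{jl}\xrightarrow[N\to\infty]{}0. \tag{15}$$

The case $n=1$ shows that $H_t^N\to H_t$ in $\mathbb L^2$, so $\mathbb E[H_0H_h']=4\sum_{j,l}\Lambda_j\Lambda_l'\,\mu(h,j,l)$. By (14) these covariances are absolutely summable in $h$. Hence $I$ exists and

$$I=4\sum_{h,j,l}\Lambda_j\Lambda_l'\,\mu(h,j,l).$$

Let $I_N$ be the same sum restricted to $j,l\le N$, so that $I_N\to I$. The sequence $(H_t^N)_t$ has a moment of order $2+\nu/2$, and its mixing coefficient at lag $h>N$ is at most $\alpha(h-N)$. Ibragimov's theorem with $\kappa=\nu/2$ gives $S_n^N\Rightarrow\mathcal N(0,I_N)$. By (15) and the approximation theorem, $S_n\Rightarrow\mathcal N(0,I)$. ∎

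**End of the proof of Theorem 2.** Lemmas 5 and 7 give $\sqrt n\,\nabla Q_n(\theta_0)\Rightarrow\mathcal N(0,I)$. By Lemma 6, $J_n$ converges in probability to the invertible matrix $J$. The theorem follows from (12) and Slutsky's lemma. ∎

### 4.4. Proof of Proposition 3

Suppose that $d_1\le d_0-1/2$, and write $\theta=(\vartheta,d)$ with $\vartheta\in\Theta_\delta^*$. For any $d_*\in(d_0-1/2,d_0)$, the preceding results apply on $\Theta'=\Theta_\delta^*\times[d_*,d_2]$.

As in [HR11], we use the divergence of the limiting criterion at $d_0-1/2$. On the unit circle $|a_\theta/b_\theta|$ is bounded away from zero, uniformly in $\vartheta$. So (8) and Parseval's identity give

$$Q(\vartheta,d_*)=\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi\Big|\frac{\gamma_{(\vartheta,d_*)}(e^{i\omega})}{\gamma_{\theta_0}(e^{i\omega})}\Big|^2d\omega\ge\frac1K\int_0^1\omega^{2(d_*-d_0)}d\omega,$$

with $K$ independent of $\vartheta$ and $d_*$. Fix $d_*$ so close to $d_0-1/2$ that the right side is at least $5\sigma^2$.

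Let $d\in[d_1,d_*]$. The vector $(\tilde\epsilon_t(\vartheta,d_*))_{1\le t\le n}$ consists of the first $n$ terms of the convolution of $(\tilde\epsilon_t(\vartheta,d))_{1\le t\le n}$ with the coefficients of $(1-z)^{d_*-d}$. Since $0\le d_*-d<1$, the coefficients after the first are nonpositive and have sum at least $-1$. The convolution therefore has norm at most $2$ on $\ell^2$. By Lemma 4 on $\Theta'$,

$$\inf_{\vartheta,\ d\in[d_1,d_*]}Q_n(\vartheta,d)\ge\frac14\inf_\vartheta Q_n(\vartheta,d_*)\ge\frac54\sigma^2-o_{\mathbb P}(1),$$

whereas $Q_n(\theta_0)\to\sigma^2$ in probability. With probability tending to one, $\hat\theta_n$ thus belongs to $\Theta'$ and minimizes $Q_n$ there. The proofs of Theorems 1 and 2 apply on this event. ∎
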